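\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A maximum entropy property of symmetric stable laws, and its failure in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \noindent
Johnson suggested that a symmetric $\alpha$-stable density $g$ might maximise entropy among densities $f$ for which $f/g$ is log-concave. We prove that $H(f)\le H(g)$ does hold on the line, provided that $f$ has mean zero. We then show that, for every $0<\alpha<2$, this property does not pass to products. For large $d$, conditioning $d$ independent variables with density $g$ on a convex set with barycentre zero can increase their entropy by a constant times $d$, and this order is the largest possible. The same construction shows that the Gaussian correlation inequality for centred convex sets fails for these product measures, by an arbitrarily large factor in high enough dimension, even when one set is a symmetric slab.
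\end{abstract}

\section{Introduction and notation}

\subsection{Maximum entropy and relative log-concavity}

We write $H$ for differential entropy and $D(\cdot\|\cdot)$ for relative entropy, using natural logarithms. A probability law is \emph{centred} if it has a finite first moment and mean zero.

Several classical laws maximise entropy among the laws that have the same mean and are log-concave relative to them. Johnson \cite{johnsonP} proved this for the Poisson law. For densities, we recall a result of Yu \cite[Theorem 14]{yu}.

\begin{theorem}[Yu] \label{thm:yu}
Let $g$ be a log-concave density on $\re$. If the density $f$ has the same mean as $g$, and $f/g$ is log-concave, then $H(f)\le H(g)$.
\end{theorem}

For Gaussian $g$ this is true in every dimension, since the Brascamp--Lieb variance inequality \cite{bl} bounds the covariance matrix of $f$ by that of $g$. Both arguments compare expectations of convex functions, and so rely on the convexity of $-\log g$. They do not apply to densities with polynomial tails.

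\subsection{The stable case}

In \cite{johnson}, Johnson introduced an MMSE score for symmetric stable laws and used it to obtain a de Bruijn identity. Toscani \cite{toscani1,toscani2} later studied convergence to stable laws using a closely related score. Our concern is Section 6 of \cite{johnson}, which treats maximum entropy. It shows that a non-Gaussian symmetric stable density $g$ does not maximise entropy in its domain of normal attraction. It also shows that $H(f)\le H(g)$ if the score satisfies a sign condition at all times along an interpolation from $f$ to $g$.

That condition is hard to check. By analogy with the Poisson case, Johnson suggested that log-concavity of $f/g$ might be enough. The purpose of this paper is to find how far that suggestion holds. As in the Poisson case, the location of $f$ must be constrained.

\begin{example} \label{ex:loc}
Let $g$ be symmetric stable of index $\alpha<2$, and let $f$ be $g$ conditioned on $[r,2r]$. Then $f/g$ is log-concave and $f\le C/r$, so $H(f)\to\infty$ as $r\to\infty$.
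\end{example}

We therefore require $f$ to be centred.

\subsection{Correlation inequalities}

The question is tied to the correlation inequality
\begin{equation} \label{eq:corr}
\mu(K\cap S)\ge\mu(K)\mu(S)
\end{equation}
for convex sets $K,S\subseteq\re^d$. Write $\mu_K$ for $\mu$ conditioned on $K$, and call $K$ \emph{centred} if $\mu_K$ is centred. Royen \cite{royen} proved (\ref{eq:corr}) for centred Gaussian $\mu$ and symmetric $K$ and $S$. His theorem has been extended in two directions.

\begin{theorem} \label{thm:corr}
Inequality (\ref{eq:corr}) holds for convex sets $K$ and $S$ in each of the following cases.
\begin{enumerate}
\item {\rm (Eskenazis, Nayar and Tkocz \cite[Theorem 16]{ent})} The measure $\mu$ is a product of Gaussian scale mixtures, such as symmetric stable laws, and $K$ and $S$ are symmetric.
\item {\rm (Nakamura and Tsuji \cite[Theorem 1.1]{nt})} The measure $\mu$ is standard Gaussian, and $K$ and $S$ are centred.
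\end{enumerate}
\end{theorem}

When $S$ is a slab, the second part is due to Szarek and Werner \cite{sw}. If the two parts could be combined, even just for slabs, then conditioning independent symmetric stable variables on a centred convex set could never increase their entropy. We show that they cannot be combined.

\section{Summary of results}

Fix $0<\alpha<2$. Let $Z$ have characteristic function $\exp(-|\theta|^\alpha)$ and density $g$; the choice of scale does not affect our results. Put $g_d(x)=\prod_{i=1}^d g(x_i)$, and write $\mu$ for the measure with density $g_d$, in whichever dimension is under discussion.

\begin{definition}
Let $\cC_d$ be the set of centred densities $f$ on $\re^d$ such that $f/g_d$ is log-concave. The entropy excess of this class is
$$\Delta_d=\sup_{f\in\cC_d}H(f)-dH(g).$$
\end{definition}

Our results are as follows.

\begin{enumerate}
\item {\bf [The line, Section \ref{sec:line}]} We have $\Delta_1=0$, so the centred form of Johnson's suggestion is true (Theorem \ref{thm:line}). This cannot be obtained from the sign condition of \cite{johnson}, which only symmetric laws satisfy (Proposition \ref{prop:score}).

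\item {\bf [Entropy in high dimensions, Sections \ref{sec:construct} and \ref{sec:entropy}]} There is $c>0$ such that $\Delta_d\ge cd$ for all large $d$. This excess is achieved by conditioning $\mu$ on a centred convex set (Theorem \ref{thm:lower}).

\item {\bf [Correlation, Section \ref{sec:slab}]} In high enough dimension, a symmetric slab of probability close to $1$ can have conditional probability close to $0$, given a centred convex body (Theorem \ref{thm:slab}).

\item {\bf [A matching bound, Section \ref{sec:upper}]} There is $C<\infty$ such that $\Delta_d\le Cd$ for all $d$ (Theorem \ref{thm:upper}). In fact $\Delta_d/d$ has a limit in $(0,\infty)$.
\end{enumerate}

We use the following standard facts (see \cite{zolotarev}). The density $g$ is a Gaussian scale mixture, so it is even, positive and decreasing on $[0,\infty)$. It is smooth, with bounded derivatives. With $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$, we have
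\begin{equation} \label{eq:levy}
c_\alpha\int(1-\cos\theta u)\,|u|^{-1-\alpha}du=|\theta|^\alpha,
\end{equation}
and, as $|x|\to\infty$,
\begin{equation} \label{eq:tail}
g(x)\sim c_\alpha|x|^{-1-\alpha},\qquad \frac{xg'(x)}{g(x)}\to-(1+\alpha).
\end{equation}
(The second limit follows from the first by the monotone density theorem, since $g(\sqrt u)$ is convex.) In particular, for $u\ne0$ and $\delta>0$,
\begin{equation} \label{eq:scale}
\delta^{-1-\alpha}g(u/\delta)\le C|u|^{-1-\alpha},\qquad
\lim_{\delta\to0}\delta^{-1-\alpha}g(u/\delta)=c_\alpha|u|^{-1-\alpha}.
\end{equation}
The value of $C$ may change from line to line. Write $V=-\log g$, so that $V(x)=(1+\alpha)\log(1+|x|)+O(1)$. If $X$ has a density $f$ on $\re^d$ and a finite first moment, then
\begin{equation} \label{eq:split}
H(f)=\sum_{i=1}^d\ep V(X_i)-D(f\|g_d).
\end{equation}

\begin{remark}
If $f\in\cC_d$ is even, then $H(f)\le dH(g)$. Indeed, applying the first part of Theorem \ref{thm:corr} to the level sets of $f/g_d$ shows that each $|X_i|$ is stochastically smaller than $|Z|$, and we can use (\ref{eq:split}). Our examples are therefore necessarily asymmetric.
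\end{remark}

\section{Maximum entropy on the line} \label{sec:line}

The function $V$ is not convex, but it does increase with $|x|$. So we look for a comparison of $|X|$ with $|Z|$.

\begin{theorem} \label{thm:line}
If $X$ has density $f\in\cC_1$, then $\pr(|X|>r)\le\pr(|Z|>r)$ for all $r\ge0$, and
\begin{equation} \label{eq:line}
H(f)+D(f\|g)\le H(g).
\end{equation}
Hence $\Delta_1=0$. If $\alpha>1$, then $g$ belongs to $\cC_1$ and is the unique maximiser of entropy in this class.
\end{theorem}

\begin{proof}
Put $w=f/g$ and $W(x)=w(x)+w(-x)$, and let
$$T(r)=\pr(|X|>r)-\pr(|Z|>r)=\int_r^\infty(W(x)-2)g(x)\,dx.$$
Suppose that $T$ is positive somewhere. Since $T(0)=0$, the function $T$ has positive derivative on part of the set $\{T>0\}$. So we can fix $r>0$ with $T(r)>0$ and $W(r)<2$.

As $T(r)>0$, there is $x_1>r$ with $W(x_1)>2>W(r)$. Replacing $X$ by $-X$ if necessary, we may assume that $w(x_1)>w(r)$. By log-concavity, $w$ is then non-decreasing on $(-\infty,r]$. In particular $w(x)\ge w(-x)$ for $0\le x\le r$, and $\ep X=0$ gives
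\begin{equation} \label{eq:outer}
\int_r^\infty x\,(w(x)-w(-x))\,g(x)\,dx\le0.
\end{equation}

We claim that, for some $c\ge0$,
\begin{equation} \label{eq:pointwise}
W(x)-2\le cx\,(w(x)-w(-x))\qquad\mbox{for all }x\ge r.
\end{equation}
If $w(-r)=0$, then $w(-x)=0$ for $x\ge r$, and $c=1/r$ will do. Otherwise, let $c\ge0$ be the slope of the chord of $\log w$ over $[-r,r]$. A concave function lies below the extension of its chord, so for $x\ge r$,
$$w(\pm x)\le\sqrt{w(r)w(-r)}\;e^{\pm cx}\le\frac{W(r)}{2}e^{\pm cx}\le e^{\pm cx}.$$
Therefore $(1-cx)w(x)+(1+cx)w(-x)\le e^{-cx}w(x)+e^{cx}w(-x)\le2$, which is (\ref{eq:pointwise}).

Together, (\ref{eq:outer}) and (\ref{eq:pointwise}) give $T(r)\le0$, a contradiction. This proves the tail comparison. It follows that $\ep V(X)\le\ep V(Z)=H(g)$, which is (\ref{eq:line}). Finally, $g$ conditioned on $[-r,r]$ belongs to $\cC_1$, and its entropy tends to $H(g)$ as $r\to\infty$.
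\end{proof}

Stability played no part in this proof. The bound (\ref{eq:line}) holds for any bounded, positive, even density $g$ of finite entropy that is non-increasing on $[0,\infty)$. For such densities, the log-concavity of $g$ can thus be dropped from Theorem \ref{thm:yu}.

We now compare this with the criterion of \cite[Lemma 6.2]{johnson}. Take $Z$ independent of $X$. For $0<t<1$, the MMSE score is
$$\rho_{X,t}(x)=-\frac1t\,\ep\left[t^{1/\alpha}Z\;\middle|\;(1-t)^{1/\alpha}X+t^{1/\alpha}Z=x\right],$$
and the criterion asks that $x(\rho_{X,t}(x)+x)\le0$ for all $x$ and $t$.

\begin{proposition} \label{prop:score}
Any random variable $X$ satisfying this criterion is symmetric.
\end{proposition}

\begin{proof}
Both $g(x)$ and $xg(x)$ are bounded and continuous, so Bayes' formula shows that $\rho_{X,t}$ is continuous. The criterion then forces $\rho_{X,t}(0)=0$ for all $t$, which says that $\ep[Xg(cX)]=0$ for all $c>0$. Fourier inversion and integration by parts give
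$$xg(x)=\frac\alpha\pi\int_0^\infty\sin(\theta x)\,\theta^{\alpha-1}e^{-\theta^\alpha}d\theta.$$
Hence $\int_0^\infty\ep[\sin(u^{1/\alpha}X)]\exp(-u/c^\alpha)\,du=0$ for all $c>0$. By uniqueness of Laplace transforms, the characteristic function of $X$ is real.
\end{proof}

\section{Construction of centred convex sets} \label{sec:construct}

The construction has three steps. We first find a convex cylinder whose barycentre is displaced along its axis. Correcting the displacement with a small, distant mass gives a family of convex sets whose measure fails to be log-concave, at the very parameter where the set is centred. We then take many of these sets and let a normalized sum of further stable variables drive their parameter. Conditioning on the result favours values of that sum away from zero.

\subsection{A cylinder with displaced barycentre}

Put $\one=(1,1,1)$. Write $y\in\re^3$ as $y=z(y)+t(y)\one$, where $t(y)$ is the average of the coordinates and $z(y)$ lies in the plane $\Pi=\{z_1+z_2+z_3=0\}$. Normalize area on $\Pi$ so that $dy=dz\,dt$.

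Kagan, Linnik and Rao \cite{klr} showed that, for three or more IID centred variables, the regression of the sample mean on the residuals vanishes only in the Gaussian case. The next lemma rests on the same phenomenon, which we verify directly.

\begin{lemma} \label{lem:cyl}
There is a convex body $\Omega\subset\Pi$, invariant under permutations of the coordinates, such that $p(t)=\int_\Omega g_3(z+t\one)\,dz$ satisfies
$$\int tp(t)\,dt<0.$$
The function $p$ is positive and Lipschitz, and is asymptotic to a positive multiple of $|t|^{-3-3\alpha}$ as $|t|\to\infty$.
\end{lemma}

\begin{proof}
The function $R(z)=\int t\,g_3(z+t\one)\,dt$ is continuous, odd and permutation invariant on $\Pi$. For $b\ge1$ and $z^*=(2b,-b,-b)$, the substitution $t=u+b$ gives
$$R(z^*)=b\int g(u)^2g(u+3b)\,du+\int u\,g(u)^2g(u+3b)\,du.$$
Restricting to $|u|\le1$ shows that the first term is at least a positive constant times $b\,g(b)$. Splitting at $|u|=b$ shows that the second has modulus at most
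$$g(b)\int|u|g(u)^2du+g(b)\sup_u|u|g(u)\le Cg(b).$$
So we can fix $b$ with $R(z^*)>0$.

The integral of $R$ over the disc $\{|z|\le|z^*|\}$ is zero, because $R$ is odd. Let
$$\Omega=\{z\in\Pi:\ |z|\le|z^*|,\ \max_iz_i\le2b-\eta\}.$$
This is the disc with three caps removed, and as $\eta\downarrow0$ the caps shrink to $z^*$ and its permutations. For small $\eta$ we have $R>0$ on the caps, so $\int tp(t)\,dt=\int_\Omega R<0$. The remaining assertions follow from the properties of $g$, since $\Omega$ is bounded.
\end{proof}

\subsection{Failure of log-concavity at a centred set}

For $\kappa>0$, an integer $n\ge1$ and $\ell\in\re$, define
$$A_\ell=\left\{(y,\xi)\in\re^3\times\re^n:\ z(y)\in\Omega,\ \ t(y)\le\ell,\ \ \max_i|\xi_i|\le1+\frac{\kappa\,t(y)}{n}\right\}.$$
Each $A_\ell$ is compact, and $\{(v,\ell):v\in A_\ell\}$ is closed and convex. Put $\Phi(u)=\pr(|Z|\le u)$ and $\omega(t)=p(t)\,\Phi(1+\kappa t/n)^n$, and let
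\begin{equation} \label{eq:kj}
k(\ell)=\int_{-\infty}^\ell\omega(t)\,dt,\qquad j(\ell)=\int_{-\infty}^\ell t\,\omega(t)\,dt.
\end{equation}
The function $\omega$ is Lipschitz, and $j$ is strictly increasing on $(0,\infty)$. Since $A_\ell$ is invariant under permutations of $y$ and under $\xi\mapsto-\xi$,
\begin{equation} \label{eq:bary}
\mu(A_\ell)=k(\ell),\qquad\int_{A_\ell}v\,d\mu(v)=j(\ell)\,(\one,0).
\end{equation}

\begin{lemma} \label{lem:convex}
We can choose $\kappa$, $n$ and numbers $L,\tau>0$ such that
\begin{equation} \label{eq:convex}
j(L)=0\qquad\mbox{and}\qquad k(L+\tau)\,k(L-\tau)>k(L)^2.
\end{equation}
\end{lemma}

\begin{proof}
We first prove (\ref{eq:convex}) with $\omega(t)$ replaced in (\ref{eq:kj}) by $e^{\lambda t}p(t)$, for small $\lambda>0$. In this case $j(0)<0$ and $j(\ell)\to\infty$, so $j$ has a unique positive zero $L=L(\lambda)$.

We have $\lambda L\to\infty$ as $\lambda\to0$. For if $\lambda L\le B$ along a sequence, then dominated convergence would give
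$$0=j(L)\le\int_{-\infty}^{B/\lambda}te^{\lambda t}p(t)\,dt\longrightarrow\int tp(t)\,dt<0.$$

Take $\tau=1/\lambda$, so that $\tau/L\to0$. Put $a_+=k(L+\tau)-k(L)$ and $a_-=k(L)-k(L-\tau)$. By the asymptotics of $p$, the ratio $p(t+\tau)/p(t)$ tends to $1$ uniformly for $t\in[L-\tau,L]$. Hence $a_+/a_-\to e$. Since $j(L)=0$,
$$(L-\tau)\,a_-\le\int_0^Lte^{\lambda t}p(t)\,dt=\int_{-\infty}^0|t|e^{\lambda t}p(t)\,dt\le\int|t|p(t)\,dt,$$
so $a_-$ and $a_+$ tend to zero. On the other hand $k(L)\ge\int_0^1p>0$. Therefore
$$k(L+\tau)k(L-\tau)-k(L)^2=a_-\left(k(L)\left(\frac{a_+}{a_-}-1\right)-a_+\right)$$
is positive for small $\lambda$. Fix such a $\lambda$.

Now take $\kappa=\lambda\Phi(1)/\Phi'(1)$. The function $(\Phi(1+\kappa t/n)/\Phi(1))^n$ tends to $e^{\lambda t}$ as $n\to\infty$. It is also at most $e^{\lambda t}$, because $\Phi$ is concave on $[0,\infty)$. So the functions in (\ref{eq:kj}), divided by $\Phi(1)^n$, converge locally uniformly to those just considered. For large $n$, the function $j$ therefore has a zero tending to $L(\lambda)$, and the strict inequality in (\ref{eq:convex}) holds at that zero.
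\end{proof}

From now on $\kappa$, $n$, $L$ and $\tau$ are fixed. For an integer $m\ge1$ and $\ell$ near $L$, define the even function
$$Q_\ell(u)=\left(\frac{k(\ell+u)\,k(\ell-u)}{k(\ell)^2}\right)^m\I(|u|\le\tau).$$
Since $k'$ is Lipschitz, the ratio in brackets is $1+O(u^2)$, uniformly for $|u|\le\tau$ and $\ell$ near $L$. For such $\ell$ it follows that
\begin{equation} \label{eq:Qbound}
|Q_\ell(u)-1|\le C_m\min(u^2,1)\qquad\mbox{for all }u.
\end{equation}
By Lemma \ref{lem:convex} there is $\eta\in(0,\tau)$, not depending on $m$, such that
\begin{equation} \label{eq:Qbig}
Q_L(u)\ge(1+\eta)^m\qquad\mbox{for }\tau-\eta\le u\le\tau.
\end{equation}
Bernoulli's inequality gives $Q_L(u)\ge1-Cmu^2$ for $|u|\le\tau$, with $C$ independent of $m$. In the following integral, the positive part thus grows exponentially in $m$ and the negative part at most linearly:
\begin{equation} \label{eq:Qint}
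\int(Q_L(u)-1)\,|u|^{-1-\alpha}du>0\qquad\mbox{for all large }m.
\end{equation}

\subsection{Coupling to a normalized sum}

For $\eps>0$ and $x\in\re^N$, put $s(x)=\eps N^{-1/\alpha}(x_1+\dots+x_N)$. By stability, $s$ has the law of $\eps Z$ under $\mu$, whatever the value of $N$. Define a closed convex subset of $\re^N\times(\re^{n+3})^{2m}$ by
\begin{equation} \label{eq:K}
K=\left\{(x,v^1,\dots,v^{2m}):\ |s(x)|\le\tau,\ \ v^i\in A_{\ell+(-1)^is(x)}\mbox{ for }1\le i\le2m\right\}.
\end{equation}
Integrating out the $v^i$ shows that
\begin{equation} \label{eq:muK}
\mu(K)=k(\ell)^{2m}\,\ep Q_\ell(\eps Z),
\end{equation}
and that under $\mu_K$ the vector $X$ of the first $N$ coordinates has density
\begin{equation} \label{eq:marginal}
\frac{Q_\ell(s(x))\,g_N(x)}{\ep Q_\ell(\eps Z)}.
\end{equation}

\begin{lemma} \label{lem:centre}
Fix $m$. For all small $\eps>0$ there is a value $\ell=\ell(\eps)$ for which $K$ is centred for every $N\ge1$. Moreover $\ell(\eps)\to L$ as $\eps\to0$.
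\end{lemma}

\begin{proof}
The $v^i$ are bounded on $K$. By (\ref{eq:bary}) and the symmetry of $Z$, we have $\int_Kv^i\,d\mu=J_\eps(\ell)\,(\one,0)$ for every $i$, where
$$J_\eps(\ell)=\ep\left[j(\ell+\eps Z)\,k(\ell+\eps Z)^{m-1}\,k(\ell-\eps Z)^m\,\I(|\eps Z|\le\tau)\right].$$
This is continuous in $\ell$ and does not depend on $N$. As $\eps\to0$ it tends to $j(\ell)k(\ell)^{2m-1}$, which is negative just below $L$ and positive just above $L$. So $J_\eps$ has a zero $\ell(\eps)$ tending to $L$.

The density (\ref{eq:marginal}) is even, so it remains to check that it has a finite first moment. For $N=1$ its support is bounded. For $N\ge2$, the density of $X_1$ at $x_1$ is at most a constant times $g(x_1)\,\mu(|s|\le\tau\mid x_1)$. By (\ref{eq:tail}) this is $O(|x_1|^{-2-2\alpha})$, so $\ep|X_1|<\infty$.
\end{proof}

In what follows we always take $\ell=\ell(\eps)$, and write $Q^\eps$ for $Q_{\ell(\eps)}$. For fixed $m$, as $\eps\to0$ we have $Q^\eps\to Q_L$ pointwise, and $\ep Q^\eps(\eps Z)\to1$ by (\ref{eq:Qbound}).

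\section{Counterexamples in high dimensions}

\subsection{Conditioning can increase entropy} \label{sec:entropy}

In (\ref{eq:split}), conditioning on $K$ costs $D(\mu_K\|\mu)=-\log\mu(K)$, which does not depend on $N$. We show that the gain in $\sum_i\ep V(X_i)$ grows like $\log N$.

\begin{theorem} \label{thm:lower}
For every $0<\alpha<2$ there are $c>0$ and $d_0$ such that, for all $d\ge d_0$, some centred closed convex set $K\subset\re^d$ satisfies
$$H(\mu_K)\ge dH(g)+cd.$$
In particular $\Delta_d\ge cd$ for $d\ge d_0$.
\end{theorem}

\begin{proof}
We choose $m$, then $\eps$, then $N$. Fix $m$ so that (\ref{eq:Qint}) holds.

\emph{Choice of $\eps$.} Put $h(x)=Q^\eps(\eps x)$, which is even, bounded and compactly supported. Let $F(u)=\ep h(u+Z)$ and
$$I=c_\alpha\int(F(u)-F(0))\,|u|^{-1-\alpha}du.$$
The function $\gamma(x)=-(xg(x))'/\alpha$ has Fourier transform $-|\theta|^\alpha e^{-|\theta|^\alpha}$. By Fourier inversion and (\ref{eq:levy}),
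$$I=-\frac1{2\pi}\int|\theta|^\alpha e^{-|\theta|^\alpha}\,\widehat h(\theta)\,d\theta=\int h(x)\gamma(x)\,dx.$$
Now $\gamma$ is bounded and has integral zero. By (\ref{eq:tail}) we have $\gamma(x)\sim c_\alpha|x|^{-1-\alpha}$, so (\ref{eq:scale}) also holds for $\gamma$, with the bound in modulus. Using (\ref{eq:Qbound}) and dominated convergence, as $\eps\to0$,
$$\eps^{-\alpha}I=\int(Q^\eps(u)-1)\,\eps^{-1-\alpha}\gamma(u/\eps)\,du\longrightarrow c_\alpha\int(Q_L(u)-1)\,|u|^{-1-\alpha}du>0.$$
Fix $\eps$ small enough that Lemma \ref{lem:centre} applies and $I>0$.

\emph{Choice of $N$.} For $N\ge2$, put $\delta=N^{-1/\alpha}$ and $F_N(u)=\ep h(u+(1-1/N)^{1/\alpha}Z)$. By (\ref{eq:marginal}) and stability, each of $X_1,\dots,X_N$ has density $F_N(\delta x)g(x)/\ep h(Z)$. Since $\int(V-H(g))g=0$, we may subtract $F_N(0)$ and substitute $u=\delta x$ to obtain
\begin{align}
&N\left(\ep V(X_1)-H(g)\right)\ep h(Z)\nonumber\\
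&\qquad=\int\left(V(u/\delta)-H(g)\right)\left(F_N(u)-F_N(0)\right)\delta^{-1-\alpha}g(u/\delta)\,du. \label{eq:gain}
\end{align}
The functions $F_N$ are even and converge pointwise to $F$. Both $F_N$ and $F_N''$ are bounded uniformly in $N$, because $h$ is bounded and integrable and $g''$ is bounded. Hence $|F_N(u)-F_N(0)|\le C\min(u^2,1)$. Further, for $u\ne0$,
$$\frac{V(u/\delta)-H(g)}{\log N}\to\frac{1+\alpha}{\alpha},\qquad\frac{|V(u/\delta)-H(g)|}{\log N}\le C\left(1+\log(1+|u|)\right).$$
Together with (\ref{eq:scale}), these bounds justify dominated convergence in (\ref{eq:gain}), giving
\begin{equation} \label{eq:logN}
\lim_{N\to\infty}\frac{N(\ep V(X_1)-H(g))}{\log N}=\frac{(1+\alpha)\,I}{\alpha\,\ep h(Z)}>0.
\end{equation}

The set $K$ of (\ref{eq:K}) lies in dimension $d_1=N+2m(n+3)$. We apply (\ref{eq:split}), using $V\ge V(0)$ for the coordinates of the $v^i$:
$$H(\mu_K)-d_1H(g)\ge N\left(\ep V(X_1)-H(g)\right)+2m(n+3)\left(V(0)-H(g)\right)+\log\mu(K).$$
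By (\ref{eq:muK}), the last two terms do not depend on $N$. By (\ref{eq:logN}), we can fix $N$ so that the right side is at least $1$.

\emph{General dimension.} Write $d=ad_1+b$ with $0\le b<d_1$. The set $K^a\times[-1,1]^b$ is convex and centred. Entropy is additive over products, so conditioning on this set gives entropy at least $dH(g)+a-Cd_1$. This exceeds $dH(g)+d/(2d_1)$ for large $d$.
\end{proof}

\subsection{Failure of the centred correlation inequality} \label{sec:slab}

The next result shows that, for stable product measures and centred sets, (\ref{eq:corr}) cannot be repaired by inserting a constant factor independent of the dimension.

\begin{theorem} \label{thm:slab}
For every $0<\alpha<2$ and $\zeta>0$ there are a dimension $d$, a centred convex body $K'\subset\re^d$ and a symmetric slab $S$ such that
$$\mu(S)\ge1-\zeta\qquad\mbox{and}\qquad\mu(K'\cap S)\le\zeta\,\mu(K').$$
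\end{theorem}

\begin{proof}
Take $N=1$ and $\eps=M^{-1/\alpha}$ in (\ref{eq:K}), where $M$ is a large integer. Then $K$ is a centred convex body, and so is $K'=K^M$. Let $\Lambda$ be the sum of the $M$ linear forms $s$ belonging to the factors. Under $\mu$, the form $\Lambda$ has the law of $Z$. Choose $r>0$ with $\pr(|Z|\le r)\ge1-\zeta$, and let $S=\{|\Lambda|\le r\}$.

Under $\mu_{K'}$ the $M$ summands are IID and symmetric. By (\ref{eq:marginal}), $\Lambda$ then has characteristic function
$$\chi_M(\theta)=\left(1-\frac{1}{M\,\ep Q^\eps(\eps Z)}\int(1-\cos\theta u)\,Q^\eps(u)\,\eps^{-1-\alpha}g(u/\eps)\,du\right)^M.$$
For fixed $m$, dominated convergence and (\ref{eq:scale}) give
$$\lim_{M\to\infty}\chi_M(\theta)=\exp\left(-c_\alpha\int(1-\cos\theta u)\,Q_L(u)\,|u|^{-1-\alpha}du\right).$$
By (\ref{eq:Qbig}), this limit tends to zero as $m\to\infty$, for every $\theta\ne0$. Finally, if $G$ is standard Gaussian, then
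$$\mu_{K'}(S)\le e^{1/2}\int e^{-\Lambda^2/(2r^2)}\,d\mu_{K'}=e^{1/2}\,\ep\chi_M(G/r).$$
By bounded convergence, this is less than $\zeta$ if we take first $m$ and then $M$ large enough.
\end{proof}

\section{A matching upper bound} \label{sec:upper}

Example \ref{ex:loc} shows that without centring the entropy is unbounded, even on the line. We now show that centring limits the excess to a constant per coordinate.

The proof adapts the midpoint argument by which Milman and Pajor \cite{mp} compared the volume of a centred convex body $K$ with that of $K\cap(-K)$. We combine it with the doubling device familiar from Brascamp--Lieb inequalities (see \cite{lieb}), in which a supremum is bounded in terms of itself.

\begin{theorem} \label{thm:upper}
For every $0<\alpha<2$ there is $C<\infty$ such that, for all $d\ge1$ and all $f\in\cC_d$,
$$H(f)+D(f\|g_d)\le Cd.$$
\end{theorem}

\begin{proof}
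Let $X$ have density $f=e^\varphi g_d$, with $\varphi$ concave. Since $f$ is centred, the origin is interior to $\{\varphi>-\infty\}$, so $\varphi$ lies below an affine function which agrees with it at $0$. Hence $\ep\varphi(Y)$ is defined and at most $\varphi(0)$ for every centred random vector $Y$.

Fix $\beta\in(1/(1+\alpha),1)$ and put $q=g^\beta/c_0$, where $c_0=\int g^\beta<\infty$. This is a symmetric unimodal density with heavier tails than $g$. Write $q_d$ for its $d$-fold product, and define
$$\cF(Y)=\ep\varphi(Y)-D(Y\|q_d),\qquad\cF^*=\sup_{Y\ \mathrm{centred}}\cF(Y)\le\varphi(0).$$
Since $\ep\varphi(X)=D(f\|g_d)$ is finite,
\begin{equation} \label{eq:FX}
\cF^*\ge\cF(X)=\ep\log\frac{q_d(X)}{g_d(X)}=(1-\beta)\sum_{i=1}^d\ep V(X_i)-d\log c_0.
\end{equation}
By (\ref{eq:split}), it is enough to show that $\cF^*\le Cd$.

Let $Y$ be centred with $\cF(Y)$ finite, and let $Y'$ be an independent copy. Put $M=(Y+Y')/2$, which is again centred, and $U=(Y-Y')/2$. The function
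$$\psi(z,u)=\tfrac12\left(\varphi(z+u)+\varphi(z-u)\right)$$
is jointly concave, even in $u$, and at most $\varphi(z)$. Since $\ep\psi(M,U)=\ep\varphi(Y)$,
\begin{equation} \label{eq:energy}
2\,\ep\varphi(Y)\le\ep\varphi(M)+\ep\psi(M,U).
\end{equation}

For $z\in\re^d$, define the probability density
$$\nu_z(u)=\prod_{i=1}^d\frac{q(z_i+u_i)+q(z_i-u_i)}{2}.$$
For each $i$, one of the two numbers $q(z_i\pm u_i)$ is at most $q(z_i)$. It follows that
$$2^dq_d(z+u)\,q_d(z-u)\le4^dq_d(z)\,\nu_z(u).$$
The left side is the density that $(M,U)$ would have if $Y$ had density $q_d$. Writing $P_M$ for the conditional law of $U$ given $M$, the chain rule for relative entropy gives
\begin{equation} \label{eq:chain}
D(M\|q_d)+\ep D(P_M\|\nu_M)\le2D(Y\|q_d)+d\log4.
\end{equation}
We combine (\ref{eq:energy}) and (\ref{eq:chain}), and apply the Gibbs variational inequality conditionally on $M$, to obtain
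\begin{equation} \label{eq:double}
2\cF(Y)\le\cF(M)+\ep\log\int e^{\psi(M,u)}\nu_M(u)\,du+d\log4.
\end{equation}

To bound the integral, put $B(z)=\int_{[-1/2,1/2]^d}e^{\psi(z,u)}du$. We use Pr\'ekopa's theorem \cite{prekopa}, that marginals of log-concave functions are log-concave. It shows that the integral of $e^{\psi(z,\cdot)}$ over a translate of the unit cube is a log-concave function of the translation. That function is also even, so it is at most $B(z)$.

The supremum of $q$ on a unit interval is at most its integral plus its variation there. So over any partition of $\re$ into unit intervals, these suprema sum to at most $c_1=1+2q(0)$. Dividing $\re^d$ into unit cubes, we deduce that
$$\int e^{\psi(z,u)}\nu_z(u)\,du\le c_1^d\,B(z).$$

By Pr\'ekopa's theorem again, $B$ is log-concave, and Jensen's inequality gives $\ep\log B(M)\le\log B(0)$. By the arithmetic--geometric mean inequality and $\int e^\varphi g_d=1$,
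$$B(0)\le\int_{[-1/2,1/2]^d}e^{\varphi(u)}du\le g(1/2)^{-d}.$$
Thus (\ref{eq:double}) yields $2\cF(Y)\le\cF^*+d\log(4c_1/g(1/2))$. We take the supremum over $Y$. Since $\cF^*$ is finite, we conclude that $\cF^*\le d\log(4c_1/g(1/2))$, and (\ref{eq:FX}) completes the proof.
\end{proof}

\begin{corollary}
For every $0<\alpha<2$, the limit $\lim_{d\to\infty}\Delta_d/d$ exists and lies in $(0,\infty)$.
\end{corollary}

\begin{proof}
The product of members of $\cC_d$ and $\cC_{d'}$ belongs to $\cC_{d+d'}$, so $\Delta_{d+d'}\ge\Delta_d+\Delta_{d'}$. The limit exists by Fekete's lemma. It is positive by Theorem \ref{thm:lower} and finite by Theorem \ref{thm:upper}.
\end{proof}

\section{Open problems}

\begin{enumerate}
\item What is the smallest $d$ with $\Delta_d>0$? Our construction gives no explicit dimension, and we do not know whether $\Delta_2=0$.
\item How does $\lim_d\Delta_d/d$ depend on $\alpha$? In particular, does it tend to the Gaussian value $0$ as $\alpha\to2$?
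\item Our examples use the independence of the coordinates. Does Theorem \ref{thm:line} extend to rotationally invariant stable densities on $\re^d$, with Euclidean balls in place of intervals?
\end{enumerate}

\end{document}
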